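# Cut Pursuit: a short proof of convergence for convex total variation problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Landrieu and Obozinski (2016) on the minimization of a differentiable convex function penalized by the total variation on a graph with $n$ nodes. A point is optimal if and only if no indicator vector of a set of nodes, and no constant vector, is a descent direction. Consequently the Cut Pursuit algorithm reaches an optimum after at most $n-1$ refinements, provided that its reduced problems have solutions and that its steps are computed exactly. The proof sorts the nodes along the direction of interest before differentiating, which makes the directional derivative linear. It uses no flows, no duality and no recursion on descent directions.

## 1 Introduction

Regularization by the total variation, introduced by Rudin et al. (1992), is a standard way to estimate piecewise constant images and signals on graphs. The estimates often have few constant regions, and an algorithm can save much work by optimizing one value per region instead of one value per node.

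The Cut Pursuit algorithm of Landrieu and Obozinski (2016), hereafter LO, does this by alternating between optimizing over a partition and splitting the partition with a graph cut. Its correctness rests on an optimality certificate, Proposition 3 of LO: although the objective is not differentiable, it is enough to test its derivative along indicator vectors. The two published proofs that we know either study flows in an auxiliary graph, or modify a descent direction one connected component at a time.

We show that neither construction is needed. Once the nodes are numbered so that a given direction is non-increasing, every absolute value in the penalty is differentiated *from the right*, whether or not its argument is zero. The directional derivative is then a linear form, and the certificate follows by applying this form to a telescoping sum. The same argument gives the stationarity certificate of Raguet and Landrieu (2018), which allows additional separable terms with one-sided derivatives.

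### 1.1 Notations

Let $G=(V,E,w)$ be an undirected graph on $V=\{1,\dots,n\}$, with weights $w_{ij}=w_{ji}\ge 0$ that are zero outside $E$. The indicator vector of $B\subset V$ is written $1_B$. Directional derivatives are one-sided:
$$Q'(x,d)=\lim_{h\downarrow 0}\frac{Q(x+hd)-Q(x)}{h}.$$
We call $d$ a *descent direction* at $x$ if $Q'(x,d)<0$. A vector $u$ is *sorted* if $u_1\ge\dots\ge u_n$. Any given vector can be made sorted by renumbering the nodes, with ties broken arbitrarily.

### 1.2 General problem considered

#### 1.2.1 Problem formulation

For $\lambda\ge0$ and a differentiable convex function $f:\mathbb R^n\to\mathbb R$, the problem is to minimize
$$Q(x)=f(x)+\lambda\sum_{i<j}w_{ij}\,|x_i-x_j|. \tag{1}$$
This is the convex problem of LO, with each edge counted once. The penalty does not depend on the numbering of the nodes. The function $f$ need not be separable or strictly convex, and $G$ need not be connected.

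#### 1.2.2 Restriction to a partition

For a partition $\Pi$ of $V$, let $\operatorname{span}(\Pi)$ be the space of vectors that are constant on each element of $\Pi$. The *reduced problem* is to find
$$x_\Pi\in\operatorname*{argmin}_{z\in\operatorname{span}(\Pi)}Q(z). \tag{2}$$
Whenever we write $x_\Pi$ we assume, as the algorithm of LO does, that this minimum is attained. This holds for instance if $Q$ has bounded sublevel sets. Any minimizer may be chosen.

### 1.3 Related work

Landrieu and Obozinski (2016, 2017) separate the edges with $x_i\neq x_j$ from those with $x_i=x_j$. They split $Q$ accordingly into a differentiable and a non-differentiable part, and encode $B\mapsto Q'(x,1_B)$ in a graph with a source and a sink. The certificate is then obtained by considering flows in this graph.

Raguet and Landrieu (2018, Section 2.2) gave a more elementary proof, which is the simplest that we know in the literature and which also covers separable non-differentiable terms. They start from the same two-case formula for the derivative (their Proposition 2.2). They then merge connected components of a descent direction, or set them to zero, until neighbors with the same sign have the same value (Lemma 2.1). Finally they regroup the derivative by components and select one that still gives descent (Proposition 2.4). Proposition 1 below replaces these three steps.

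Writing a sorted vector as a combination of nested indicator vectors is a classical idea, and we make no claim to it. It underlies the greedy algorithm of Edmonds (1970) and the extension of Lovász (1983), which is linear on sorted vectors; see Bach (2013). It leads to optimality criteria of the same form for L-convex functions (Murota and Shioura, 2000; Murota, 2003). Kumar and Bach (2017) use the associated base polytope to analyze a related active set method for quadratic $f$.

The integral form of this idea is the coarea formula, used for thresholding by Chan et al. (2006) and Chambolle and Darbon (2009), and for a related conditional gradient method by Cristinelli et al. (2025). One could also prove the certificate that way: derive the two-case formula, apply the layer-cake formula to its linear part, and apply the coarea formula to the rest. Our argument is a streamlining of this route. Sorting *before* differentiating removes the distinction between edges, and linearity takes the place of both integral identities.

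## 2 Analysis of the working set algorithm for total variation regularization

We first state the certificate and then draw its consequences for the algorithm. The propositions of this section are proved in Appendix A, which relies on none of the works cited above.

### 2.1 Sorted directions and the steepest binary cut

A *steepest binary cut* at $x$ is a set $B\subset V$ that minimizes $Q'(x,1_B)$. The minimum is at most $0$, which is the value for $B=\varnothing$.

To compare these directions with an arbitrary direction $d$, put $B_k=\{1,\dots,k\}$ and write the telescoping sum
$$d=d_n1_V+\sum_{k=1}^{n-1}(d_k-d_{k+1})\,1_{B_k}. \tag{3}$$
The vectors $1_V$ and $1_{B_k}$ are sorted. If $d$ is sorted too, the derivative respects this decomposition.

**Proposition 1.** *For every $x\in\mathbb R^n$, the map $u\mapsto Q'(x,u)$ agrees with a linear form on the set of sorted vectors. Hence $Q'(x,-1_V)=-Q'(x,1_V)$, and for every sorted $d$,*
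$$Q'(x,d)=d_n\,Q'(x,1_V)+\sum_{k=1}^{n-1}(d_k-d_{k+1})\,Q'(x,1_{B_k}). \tag{4}$$

Since the coefficients $d_k-d_{k+1}$ are nonnegative, this gives the main result of LO, their Proposition 3.

**Proposition 2.** *Let $f$ be differentiable and convex. A point $x\in\mathbb R^n$ minimizes $Q$ if and only if*
$$\min_{B\subset V}Q'(x,1_B)=0\qquad\text{and}\qquad Q'(x,1_V)=0.$$

Convexity is part of the setting of LO and cannot simply be dropped, as the example $n=1$, $f(x)=-x^2$, $x=0$ shows.

### 2.2 Induced partition and convergence

Given a partition $\Pi$ and a set $B$, let $\Pi_{\rm new}$ consist of the connected components in $G$ of the nonempty sets $A\cap B$ and $A\setminus B$, for $A\in\Pi$.

**Proposition 3.** *Suppose that the reduced problems for $\Pi$ and $\Pi_{\rm new}$ have solutions. If $Q'(x_\Pi,1_B)<0$, then $Q(x_{\Pi_{\rm new}})<Q(x_\Pi)$ and $|\Pi_{\rm new}|>|\Pi|$.*

This contains Proposition 4 of LO. Indeed, they choose the empty set whenever it is a steepest cut, so their cut is nonempty exactly when its derivative is negative. Their algorithm repeats this refinement.

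> **Algorithm 1: Cut Pursuit (LO)**
>
> 1. Set $\Pi\leftarrow\{V\}$ and compute $x_\Pi$.
> 2. While $\min_{B\subset V}Q'(x_\Pi,1_B)<0$, choose a minimizing set $B$, set $\Pi\leftarrow\Pi_{\rm new}$, and compute $x_\Pi$.
> 3. Return $(\Pi,x_\Pi)$.

**Proposition 4.** *Let $f$ be differentiable and convex, and suppose that the reduced problems met by Algorithm 1 have solutions. For any choice of exact minimizers in its steps, each refinement strictly decreases $Q(x_\Pi)$, there are at most $n-1$ refinements, and the returned point minimizes $Q$ over $\mathbb R^n$.*

The algorithm therefore computes at most $n$ steepest cuts, and no partition has a smaller reduced minimum than the one returned.

## 3 Problems with further non-differentiable terms

The only property of the absolute value behind Proposition 1 is that it has one-sided derivatives. The argument thus applies to
$$F(z)=f(z)+\sum_{i\in V}g_i(z_i)+\sum_{i<j}\phi_{ij}(z_i-z_j),$$
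where $g_i,\phi_{ij}:\mathbb R\to(-\infty,+\infty]$ and no convexity is assumed, even of $f$. To handle $g_i$ we view it as a term on an edge from $i$ to one extra node, a standard device in discrete convex analysis (Murota, 2003).

**Proposition 5.** *Let $f$ be differentiable and $F(x)<\infty$. Suppose that each $g_i$ at $x_i$, and each $\phi_{ij}$ at $x_i-x_j$, has directional derivatives in $(-\infty,+\infty]$ in both directions $\pm1$. Then $F'(x,d)$ exists for every $d$. If $F$ has a descent direction at $x$, it has one of the form $1_B$ or $-1_B$ with $B\subset V$.*

The proof is in Appendix B. For $\phi_{ij}(t)=w_{ij}|t|$, this recovers Proposition 2.4 of Raguet and Landrieu (2018) under their hypotheses, including infinite values. Their proof also yields a direction of the form $\pm1_B$. Without convexity, the statement certifies stationarity only.

## 4 Conclusion

For differentiable convex $f$, the optimality certificate of Cut Pursuit follows from one observation: the directional derivative is linear on sorted vectors. When the reduced problems are solved exactly, finite convergence then follows by counting the elements of the partition. Flows remain the efficient way to *compute* a steepest cut, but they are not needed to prove that the algorithm is correct.

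## Appendix A: Proofs for Section 2

**Proof of Proposition 1.** Let $s_{ij}$ be the right derivative of the absolute value at $x_i-x_j$, namely $1$ if $x_i\ge x_j$ and $-1$ otherwise. If $u$ is sorted, then $u_i-u_j\ge0$ for all $i<j$. Differentiating (1) term by term therefore gives
$$Q'(x,u)=\langle\nabla f(x),u\rangle+\lambda\sum_{i<j}w_{ij}\,s_{ij}\,(u_i-u_j).$$
The right-hand side is linear in $u$. Since $\pm1_V$, $1_{B_k}$ and $d$ are all sorted, applying it to $-1_V$ and to (3) gives the two identities. ∎

**Proof of Proposition 2.** Suppose that the two conditions hold, and let $y\in\mathbb R^n$. The conditions do not depend on the numbering of the nodes, so we may assume that $d=y-x$ is sorted. In (4), the first term is zero and the others are nonnegative. By convexity of $Q$,
$$Q(y)-Q(x)\ \ge\ Q'(x,d)\ \ge\ 0 .$$

Conversely, at a minimizer all directional derivatives are nonnegative. The minimum over $B$ is then $0$, attained at $B=\varnothing$. The two numbers $Q'(x,\pm1_V)$ are nonnegative and opposite, so they are zero. ∎

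**Proof of Proposition 3.** Both $x_\Pi$ and $1_B$ are constant on each element of $\Pi_{\rm new}$. Hence, for small $h>0$,
$$Q(x_{\Pi_{\rm new}})\le Q(x_\Pi+h1_B)<Q(x_\Pi).$$
The two reduced minima differ, so $\Pi_{\rm new}\ne\Pi$. Since $\Pi_{\rm new}$ refines $\Pi$, it has more elements. ∎

**Proof of Proposition 4.** By Proposition 3, each refinement strictly decreases $Q(x_\Pi)$ and increases $|\Pi|$. Since $1\le|\Pi|\le n$, there are at most $n-1$ refinements. At termination, $\min_BQ'(x_\Pi,1_B)=0$. Moreover $\pm1_V\in\operatorname{span}(\Pi)$, so the opposite numbers $Q'(x_\Pi,\pm1_V)$ are nonnegative by (2), and hence zero. By Proposition 2, $x_\Pi$ minimizes $Q$. ∎

## Appendix B: Proof for Section 3

**Proof of Proposition 5.** Add a node $*$, and define a linear map $P:\mathbb R^{V\cup\{*\}}\to\mathbb R^V$ by $(Pz)_i=z_i-z_*$. Then
$$F(Pz)=f(Pz)+\sum_{i\in V}g_i(z_i-z_*)+\sum_{i<j}\phi_{ij}(z_i-z_j).$$
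Extend $x$ and $d$ by zero at $*$, to vectors $\bar x$ and $\bar d$. Renumber the $n+1$ nodes so that $\bar d$ is sorted. Each term other than $f(Pz)$ can be written $\psi(z_i-z_j)$ with $i<j$ in the new numbering, after replacing $\psi(t)$ by $\psi(-t)$ if necessary.

At $\bar x$, the derivative of such a term along a sorted vector $u$ is $c\,(u_i-u_j)$. Here $c=\psi'(\bar x_i-\bar x_j,1)\in(-\infty,+\infty]$ does not depend on $u$, and we use the convention $\infty\cdot0=0$. The map $t\mapsto ct$ preserves nonnegative combinations on $[0,\infty)$, even when $c=+\infty$. Summing over the terms, we see that $u\mapsto F'(x,Pu)$ is well defined on sorted vectors and preserves their nonnegative combinations.

Apply this to the decomposition (3) of $\bar d$ on $n+1$ nodes. Its constant term is sorted and is sent to zero by $P$, so
$$F'(x,d)=\sum_{k=1}^{n}(\bar d_k-\bar d_{k+1})\,F'(x,P1_{B_k}).$$
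If the left-hand side is negative, then $F'(x,P1_{B_k})<0$ for some $k$. Finally, $P1_{B_k}$ equals $1_{B_k}$ if $*\notin B_k$, and $-1_{V\setminus B_k}$ if $*\in B_k$. ∎
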